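# Collapse of the Dimension of Activity in Driven Discrete-Time Random Neural Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chaotic activity in a random neural network is expected to fill a number of dimensions proportional to the network size $N$. Clark, Abbott, and Litwin-Kumar predicted that this number collapses to order one when a low-dimensional input suppresses chaos. Here, we prove such a collapse for discrete-time tanh networks with i.i.d. Gaussian couplings of gain $g>1$ and a fixed number of input channels with Gaussian weights. Dimension is the number of principal components needed to explain the variance, with the averaging time sent to infinity at fixed large $N$. There is an explicit critical amplitude $s_c$ for which the following hold with high probability. If the input stays a fixed margin below $s_c$, every trajectory amplifies random infinitesimal perturbations over every window of a fixed length. The dimension is then extensive from every initial state, provided that one channel carries noise, which may be exponentially small in $N$. The input may otherwise be arbitrary feedback. If the input is bounded and stays a fixed margin above $s_c$, a network started from rest has a dimension bounded independently of $N$.

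---

The number of collective modes that a neural circuit excites constrains what the circuit can represent and how reliably it can be read out. Networks with random couplings [1] are the standard setting in which to ask how recurrent dynamics and external input together set this number.

Clark, Abbott, and Litwin-Kumar [2] used a two-site dynamical mean-field theory (DMFT) to compute an extensive dimension for autonomous chaotic networks. Their calculation has since been extended to the full covariance matrix [3,4]. They closed with a prediction: the dimension should become intensive when a low-dimensional input suppresses chaos. Suppression of chaos is well understood within DMFT [5–8] and is used to train recurrent networks [9]. The accompanying loss of dimension has been seen in simulations [10] and calculated within DMFT for static inputs [11].

A proof faces a difficulty with the order of limits. Visiting order $N$ dimensions takes at least order $N$ time steps, and the dimension in [2] is defined by an infinite time average. Classical rigorous mean-field theory instead treats fixed times and initial states independent of the couplings [12]. Over longer times, a network might find an exceptional low-dimensional state and remain there. Counting arguments indicate that exceptional states are exponentially numerous [13], and feedback could steer the network toward them.

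In this Letter, we prove the collapse in discrete time, with the infinite time average taken first. We show that a trajectory that never amplifies perturbations leads to one that obeys DMFT, which is impossible below the mean-field threshold. We then show that instability, together with a single noisy channel, forces activity into order $N$ dimensions. Above the threshold, we show that a network started from rest stays locked to its input forever.

***Model & main results.***—We study $N$ units with dynamics

$$x_{t+1}=J\phi(x_t)+Wu_{t+1},\qquad \phi=\tanh. \tag{1}$$

The entries $J_{ij}\sim\mathcal N(0,g^2/N)$ and $W_{i\mu}\sim\mathcal N(0,1)$ are independent, $g>1$, and $u_t\in\mathbb R^m$ with $m$ fixed. Inputs satisfy $\|u_t\|\le B$ and may depend on $J$, $W$, and the activity. "With high probability" (w.h.p.) refers to $(J,W)$ as $N\to\infty$. Constants may depend on $g$, $m$, and the input bounds, but never on $N$.

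Functions and products act coordinatewise. For $a\in\mathbb R^N$, we write $\langle a\rangle=N^{-1}\sum_i a_i$ and $|a|^2=\langle a^2\rangle$, and we measure distances in this normalized norm. Euclidean and operator norms are written $\|\cdot\|$. The *gain* along a trajectory and its running product are

$$\rho_t=g|\phi'(x_t)|,\qquad P_t=\rho_0\cdots\rho_{t-1}.$$

For fixed $t$, $P_t$ is asymptotically the root-mean-square growth factor of a random infinitesimal perturbation, uniformly over bounded trajectories (Appendix A).

With $z$ a standard Gaussian, define

$$G(Q)=g^2\,\mathbb E\,\phi(\sqrt Qz)^2,\qquad \kappa(Q)^2=g^2\,\mathbb E\,\phi'(\sqrt Qz)^2.$$

The function $\kappa$ decreases strictly from $g$ to $0$. The critical amplitude is defined by

$$\kappa(Q_c)=1,\qquad s_c^2=Q_c-G(Q_c). \tag{2}$$

It is positive because the Gaussian Poincaré inequality is strict for nonlinear functions. Equation (2) is the known mean-field criterion for suppression of chaos [5,7,8].

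**Theorem 1.** *Let $s<s_c$. There is an integer $T$ such that, w.h.p., every trajectory of Eq. (1) with $\|u_t\|\le s$ satisfies*

$$\rho_t\rho_{t+1}\cdots\rho_{t+T-1}\ge e\qquad\text{for all }t\ge1.$$

Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of the empirical covariance matrix of $\phi(x_1),\dots,\phi(x_\tau)$. We define the dimension as

$$d_\varepsilon(\tau)=\min\Big\{d:\ N^{-1}\sum_{k>d}\lambda_k\le\varepsilon\Big\}.$$

We use this count in place of the participation ratio of [2] because an order-one input can create eigenvalues of order $N$, which dominate that ratio in either phase.

An input has *noise level* $\nu$ if $u_t=\bar u_t+(\omega_t,0,\dots,0)$, where $\omega_t$ is uniform on $[-\nu,\nu]$ and independent of $J$, $W$, $\bar u_t$, and the past. The process $\bar u_t$ is otherwise arbitrary.

**Theorem 2.**

*(i) Let $s<s_c$. There is $c>0$ such that, w.h.p., for every initial state and every input with $\|u_t\|\le s$ and noise level $\nu\in[e^{-cN},1]$,*

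$$\liminf_{\tau\to\infty}d_c(\tau)\ge cN\quad\text{almost surely}.$$

*(ii) Let $s_c<s\le B$ and $\varepsilon>0$. There is $K$ such that, w.h.p., for $x_0=0$ and every input with $s\le\|u_t\|\le B$,*

$$\limsup_{\tau\to\infty}d_\varepsilon(\tau)\le K.$$

Part (i) includes, for every $g>1$, a network whose only input is one exponentially weak scalar noise. The noise cannot be dropped from a statement about all initial states, since $x_t\equiv0$ is a trajectory when $u_t\equiv0$.

***Limit networks.***—We work on the event $\|J\|\le3g$, $\|W\|\le2\sqrt N$, which holds w.h.p. Then $|x_t|\le R:=3g+2B$ for $t\ge1$. Below the threshold we take $B=s$.

We first record the behavior of the DMFT variance recursion,

$$Q_{t+1}=G(Q_t)+\|u_{t+1}\|^2. \tag{3}$$

The function $G$ is increasing, and $G'=g^2\mathbb E(\phi'^2+\phi\phi'')\le\kappa^2$. The ratio $G(Q)/Q$ is decreasing, because $\phi(x)/x$ decreases with $|x|$. Hence $Q-G(Q)$ is at least $s_c^2$ above $Q_c$ and at most $s_c^2$ below $Q_c$. After a bounded number of steps, therefore,

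$$\begin{aligned}Q_t&\le Q_c-(s_c^2-s^2)&&\text{if all }\|u_t\|\le s<s_c,\\ Q_t&\ge Q_c+(s^2-s_c^2)&&\text{if all }\|u_t\|\ge s>s_c.\end{aligned} \tag{4}$$

Next we recall Gaussian conditioning [14]. Suppose $J$ is applied to a sequence of *queries*, each determined by earlier responses and by data independent of $J$. Orthonormalize the queries to obtain $e_1,e_2,\dots$ with $|e_j|=1$. If a query adds no new direction, use any new direction determined by the past. Then each *innovation* $Je_j/g$ has law $\mathcal N(0,I_N)$ given its predecessors.

To take limits of trajectories that depend on $J$, we use an ultraproduct [15]. Our arguments in the limit rely on countably many events that hold w.h.p. By diagonalization, there are events $\mathcal G_N$, with probability tending to one, that imply each of them for large $N$.

Choose networks in $\mathcal G_N$ along any sequence $N\to\infty$, and take limits along a free ultrafilter. Bounded sequences of vectors, modulo those whose norm tends to zero, form a Hilbert space $\mathcal H$. The maps $J$, $W$, and all coordinatewise Lipschitz functions act on it. We call this a *limit network*. The *law* of a finite tuple in $\mathcal H$ is the limit of the empirical distribution of its coordinates.

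We call a linear map $A$ on a subspace $H\subset\mathcal H$ *Gaussian* if, for all $a_1,\dots,a_k\in H$, the empirical distribution of $(W,Aa_1,\dots,Aa_k)$ converges in quadratic Wasserstein distance to

$$\mathcal N\big(0,\ I_m\oplus g^2(\langle a_ia_j\rangle)_{ij}\big).$$

By Gaussian conditioning and the law of large numbers, $J$ itself is Gaussian on the span of the activations of finitely many trajectories started from rest. This holds first for rational inputs and then for all inputs by continuity.

Finally, write $\psi_v(x)=\mathbb E\,\psi(x+\sqrt v z)$. A *smoothed trajectory* satisfies

$$x_{t+1}=J\phi_{v_t}(x_t)+Wu_{t+1},\qquad |x_0|\le R,\quad v_t\in[0,g^2].$$

Its gain is $\rho_t=g|\phi'_{v_t}(x_t)|$. At least three quarters of the coordinates of $x_t$ lie in $[-2R,2R]$, so $\rho_t\ge\rho_-$ for a constant $\rho_->0$. Our main tool is the following lemma, proved in Appendix B.

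**Lemma 1.** *In a limit network, let $(x_t)_{t\le n}$, $n\le\infty$, be a smoothed trajectory with $P_t\le1$ throughout. Let $(x'_t)$ be a trajectory of Eq. (1) from rest, and let $0<\beta<1$. There are vectors $y_t$ with*

$$|y_t-x_t|\le\beta(t+1)^{-3}$$

*such that, on the closed span $H$ of the $\phi_{v_t}(y_t)$, $t<n$, and the $\phi(x'_t)$,*

$$J=A+E,$$

*where $A$ is Gaussian and $E$ is Hilbert–Schmidt.*

*Moreover, there are $\eta>0$ and $t_*$, depending only on $\beta,g,m,B$, with the following property. If $x_0$ is within $\eta$ of the convex hull of $\{x'_t\}\cup\{x_t:t>t_*\}$, then one can take $\|E\|_{\rm HS}\le\beta$.*

***Uniform instability.***—We prove Theorem 1 by contradiction.

*Step 1: a trajectory that never expands.* Suppose the theorem fails. Then, for every $T$, there are arbitrarily large networks in $\mathcal G_N$ having a trajectory with $|x_0|\le R$ and $P_T<e$.

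Let $t_0$ maximize $\log P_t-t/\sqrt T$ over $0\le t\le T$. This quantity has bounded increments and falls by at least $\sqrt T-1$ after $t_0$, so $T-t_0\to\infty$. Also, $P_{t_0+t}/P_{t_0}\le e^{t/\sqrt T}$. Restarting at $t_0$ and passing to a limit network gives an infinite trajectory with $P_t\le1$ for all $t$.

Lemma 1 provides $y_t$ with $|y_t-x_t|\to0$, a separable space $H$ containing all $\phi(y_t)$, and a decomposition $J=A+E$ on $H$.

*Step 2: a compact state space.* Let $\mathcal X$ consist of triples $\pi=(p,q,\mathbf u)$, where $p\in H$, $|p|^2\le q\le1$, and $\mathbf u=(u_1,u_2,\dots)$ is an input sequence bounded by $s$. With the weak topology on $p$ and the product topology on $\mathbf u$, this space is compact and metrizable. Associate with $\pi$ a mean field and a residual variance,

$$x=Jp+Wu_1,\qquad v=g^2(q-|p|^2).$$

We claim that $\pi\mapsto\psi_v(x)$ is weakly continuous for every bounded Lipschitz $\psi$.

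Let $\pi_j\to\pi$. Every subsequence has a further subsequence along which $p_j-p=e_j+o(1)$, where the $e_j\in H$ are orthogonal with a common squared norm $a\ge0$. Since $E$ is compact,

$$x_j=x+Ae_j+o(1),\qquad v_j\to v-g^2a.$$

The $Ae_j$ have the law of independent $\mathcal N(0,g^2a)$ variables. The law of large numbers holds uniformly over translates of a bounded Lipschitz function. It therefore applies whatever the joint law of $x$ and the $Ae_j$, and the Cesàro means of $\psi_{v_j}(x_j)$ converge in norm to $\psi_v(x)$. Since the first subsequence was arbitrary, the claim follows.

Let $\Pi$ be the orthogonal projection onto $H$. By the claim,

$$F(\pi)=\big(\Pi\phi_v(x),\ \langle(\phi^2)_v(x)\rangle,\ (u_2,u_3,\dots)\big)$$

is a continuous map of $\mathcal X$ to itself. Likewise,

$$r(\pi)=g^2\langle(\phi'^2)_v(x)\rangle$$

is continuous. Jensen's inequality gives $r\ge g^2|\phi_v'(x)|^2\ge\rho_-^2$.

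Consider the states

$$\pi_t=\big(\phi(y_t),\,|\phi(y_t)|^2,\,(u_{t+1},u_{t+2},\dots)\big).$$

Their residual variance is zero and their mean field is $y_{t+1}+o(1)$. Hence the distance from $F(\pi_t)$ to $\pi_{t+1}$ tends to zero, and their set $\Omega$ of limit points is forward invariant. On $\Omega$, the vector $\phi_v(x)$ is a weak limit of vectors $\phi(y_{t+1})\in H$, so $\Pi$ acts trivially.

Since $r(\pi_t)=\rho_{t+1}^2+o(1)$, any limit of the empirical measures of the $\pi_t$ is an $F$-invariant probability measure on $\Omega$ with $\int\log r\le0$.

*Step 3: a recurrent state.* By compactness and Zorn's lemma, there is a minimal closed forward-invariant set $\Omega'\subset\Omega$ carrying an invariant probability measure with $\int\log r\le0$. As in Peres's lemma [16], some $\pi\in\Omega'$ satisfies

$$\sum_{t<n}\log r(F^t\pi)\le0\qquad\text{for all }n. \tag{5}$$

Indeed, otherwise compactness would give every point a uniformly positive partial sum within a bounded time. Concatenating these sums would force $\int\log r>0$.

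The limit set of the orbit of $\pi$ again carries an invariant measure with $\int\log r\le0$. By minimality, it equals $\Omega'$. Thus $\pi$ is a limit point of its own orbit.

*Step 4: DMFT applies.* From now on, let $p_t,q_t,v_t$ and $x_t=Jp_t+Wu_t$ describe $F^t\pi$, with the inputs reindexed. Since $p_{t+1}=\phi_{v_t}(x_t)$, this is a smoothed trajectory. By Eq. (5) and Jensen's inequality, it has $P_t\le1$.

By recurrence, $x_0$ is a weak limit of $x_t$ along a sequence of times tending to infinity. Mazur's theorem places it in the norm-closed convex hull of $\{x_t:t>t_*\}$ for every $t_*$. The second part of Lemma 1 therefore applies for every $\beta$. Letting $\beta\to0$ shows that $x_t$ has law $\mathcal N(0,g^2|p_t|^2+\|u_t\|^2)$ for $t\ge1$.

Adding $v_t$ gives the total variance $Q_t=g^2q_t+\|u_t\|^2$. It obeys Eq. (3), and $r(F^t\pi)=\kappa(Q_t)^2$. By Eq. (4), $\liminf_t r(F^t\pi)>1$. This contradicts Eq. (5). ∎

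***Extensive dimension.***—We now prove Theorem 2(i). The idea is to follow the component of the activity that lies outside the span of its past. The couplings send this component to a fresh Gaussian vector, so while it is small it grows at the rate set by the gain. The following lemma, proved in Appendix C, controls departures from this growth.

**Lemma 2.** *For every $\gamma>0$ there are $\delta,f_*\in(0,1/4)$ and $a,b>0$ such that the following holds for large $N$. Let $|y|\le R$ and $0<f\le1$, and let $U$ be a subspace with $\dim U\le\delta N$. For $z\sim\mathcal N(0,I_N)$, set*

$$x=y+gfz,\qquad f'=\operatorname{dist}(\phi(x),U),\qquad\rho=g|\phi'(x)|.$$

*Then the loss*

$$X=\mathbf 1_{|z|\le3}\Big[\log\frac{\rho f}{f'}-\frac\gamma4-b\,\mathbf 1_{f>f_*}\Big]_+$$

*satisfies $\mathbb E\,e^{aNX}\le2$.*

Take $\gamma=1/(2T)$. By Theorem 1, every admissible trajectory has $\rho_1\cdots\rho_n\ge e^{\gamma n}$ for large $n$. Let $L$ be a large constant, let $n=\lfloor\delta N/L\rfloor-1$, and let $w$ be the first column of $W$. Consider $L$ trajectories starting from

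$$x_0^j=h+\omega^jw,\qquad |h|\le R,\quad\omega^j\in[-1,1],$$

each with its own inputs bounded by $s$. Call the family *separated* if the Gram determinant of $\phi(x_0^1),\dots,\phi(x_0^L)$ is at least $e^{-2n}$.

We claim that there is $c_1>0$ such that, w.h.p., every separated family satisfies

$$\frac1{Ln}\sum_{j=1}^L\sum_{t<n}\operatorname{dist}(\phi(x_t^j),S)^2\ge c_1\qquad\text{whenever }\dim S\le c_1N. \tag{6}$$

*Fixed data.* First fix $h$, the $\omega^j$, and all inputs independently of $J$. Order the queries $\phi(x_t^j)$ by $t$ and then by $j$. Let $f_t^j\le1$ be the distance of a query from the span of its predecessors, and let $z_t^j$ be its innovation. Then

$$x_{t+1}^j=y+gf_t^jz_t^j.$$

The vector $y$, the number $f_t^j$, and the span $U$ of all queries preceding $\phi(x_{t+1}^j)$ are determined before $z_t^j$ is revealed.

Let $X_t^j$ be the corresponding loss, set to zero if $f_t^j=0$ or $|y|>R$. Applying Lemma 2 successively gives

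$$\mathbb P\Big(\sum_{j,\,t<n}X_t^j>\gamma Ln/4\Big)\le2^{Ln}e^{-a\gamma LNn/4}. \tag{7}$$

*All data.* Errors grow by at most a factor $3g$ per step. A net of mesh $e^{-Cn}$ in the data therefore approximates all trajectories to within $e^{-3n}$. The data comprise at most $(m+1)N$ real numbers, so the net has at most $e^{C'Nn}$ points, with $C'$ independent of $L$. This is where the common vector $h$ matters.

Choose $L\ge8/\gamma$ with $a\gamma L/4>C'+1$. By Eq. (7), w.h.p. the total loss is at most $\gamma Ln/4$ at every point of the net.

Take a net point approximating a separated family. It has $\prod_jf_0^j\ge e^{-2n}$. The operator-norm bounds ensure $|z_t^j|\le3$ and $|y|\le R$, so

$$\log f_{t+1}^j\ge\log f_t^j+\log\rho_{t+1}^j-\gamma/4-b\,\mathbf 1_{f_t^j>f_*}-X_t^j.$$

Sum over $j$ and $t<n$, and use $f_n^j\le1$. The number $k$ of these queries with $f_t^j>f_*$ then satisfies

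$$bk\ge\gamma Ln/2-2n\ge\gamma Ln/4.$$

The Gram matrix of these $k$ queries has determinant at least $f_*^{2k}$ and trace at most $k$. The product of any subset of its eigenvalues is at most $e^k$, so at least $k/2$ eigenvalues are at least $f_*^4/e^2$. The squared distances of these queries from a subspace $S$ thus sum to at least $(k/2-\dim S)f_*^4/e^2$. Since $k$ is of order $N$, this proves Eq. (6) on the net. The approximation error is negligible, so the claim follows.

*Time averages.* Condition on the history just before the noise $\omega_{t_0}$ is drawn, and set $h=J\phi(x_{t_0-1})+W\bar u_{t_0}$. Take $L$ conditionally independent continuations. Appendix D shows that they are separated with probability $1-o(1)$, uniformly in $h$, if $\nu\ge e^{-cN}$ and $c$ is small.

Taking expectations in Eq. (6) gives, for each fixed $S$ with $\dim S\le c_1N$,

$$\mathbb E\Big[\frac1n\sum_{t<n}\operatorname{dist}(\phi(x_{t_0+t}),S)^2\,\Big|\,\text{history}\Big]\ge c_1/2.$$

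Apply the strong law for bounded martingale differences to consecutive blocks. Almost surely, the lower limit of the time average of $\operatorname{dist}(\phi(x_t),S)^2$ is at least $c_1/2$. At fixed $N$, these averages are equicontinuous on the compact set of subspaces, so the same bound holds for their minimum over $S$.

Finally, $N^{-1}\sum_{k>d}\lambda_k$ is the mean squared distance from an affine space of dimension $d$. That space lies in a subspace of dimension at most $d+1$. Theorem 2(i) follows. ∎

***Bounded dimension.***—We turn to Theorem 2(ii). Put $\kappa_*=\kappa(Q_c+s^2-s_c^2)<1$. For a finite input word $\mathbf u$, let $Y(\mathbf u)$ be the state reached from rest. We prove two estimates in an arbitrary limit network and then iterate them at finite $N$.

*Fading memory from rest.* Two trajectories from rest are jointly Gaussian, with variances $Q_t,\tilde Q_t$ obeying Eq. (3). After $k_0$ steps, both variances satisfy Eq. (4). Under a common input, their difference then contracts by the factor $\kappa_*^2$ at each step.

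For a centered Gaussian pair with common variance $Q$ and correlation $c$, the Hermite expansion and the inequality $1-c^k\le k(1-c)$ give

$$g|\phi(x)-\phi(\tilde x)|\le\kappa(Q)|x-\tilde x|.$$

Rescaling one trajectory to equalize the variances, we obtain

$$|x_{t+1}-\tilde x_{t+1}|\le\kappa_*|x_t-\tilde x_t|+C|Q_t-\tilde Q_t|.$$

Hence, for any word $\mathbf u$ and any word $\mathbf u'$ of length $t$,

$$|Y(\mathbf u\mathbf u')-Y(\mathbf u')|\le Ce^{-ct}. \tag{8}$$

*Attraction of all nearby states.* Fix a small $\beta$ and take $\eta\le\beta$ from Lemma 1. Let $x'_0=Y(\mathbf u)$ for a word of length at least $k_0$. Suppose $|x_0|\le R$ and $|x_0-x_0'|\le\eta$, and drive both states with the same input.

Let $n\le\infty$ be the first time at which $|x_n-x_n'|>(1-\kappa_*)/g$. Since $|\phi''|\le1$, we have $\rho_t\le1$ for $t<n$. Apply Lemma 1, using $x'$ together with its history as the trajectory from rest. This gives $\|E\|_{\rm HS}\le\beta$.

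Set $\Delta_t=\phi(y_t)-\phi(x_t')\in H$. Then

$$y_{t+1}=x'_{t+1}+A\Delta_t+O\big(\beta|\Delta_t|+\beta(t+1)^{-3}\big).$$

Write $x'_{t+1}=\tilde x+e$, where $\tilde x=A\phi(x_t')+Wu_{t+1}$ and $|e|\le\beta$. With $a=A\Delta_t$, each coordinate satisfies

$$|\phi(\tilde x_i+e_i+a_i)-\phi(\tilde x_i+e_i)|\le|a_i|\big[\phi'(\tilde x_i)+\min(1,|e_i|+|a_i|)\big].$$

The pair $(\tilde x,a)$ is Gaussian, and $\tilde x$ has the same variance as $x'_{t+1}$. Regress $a$ on $\tilde x$. Because $\phi'(x)^2$ decreases with $x^2$, the variables $\phi'(\tilde x)^2$ and $\tilde x^2$ are negatively correlated, so

$$|a\,\phi'(\tilde x)|\le|a|\,|\phi'(\tilde x)|\le\kappa_*|\Delta_t|.$$

Bounding the other term by Hölder's inequality gives, for $t+1<n$,

$$|\Delta_{t+1}|\le\big[\kappa_*+C(\beta+|\Delta_t|)^{1/2}\big]|\Delta_t|+C\beta(t+1)^{-3}.$$

Since $|\Delta_0|\le2\beta$, induction gives $|\Delta_t|\le C\beta(t+1)^{-3}$ when $\beta$ is small. The same bound, with a larger constant, holds for $|x_{t+1}-x'_{t+1}|$ for all $t<n$. For small $\beta$, this forces $n=\infty$. Combining with Eq. (8), after any further word $\mathbf u'$ of length $t\ge1$,

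$$|x_t-Y(\mathbf u')|\le Ct^{-3}. \tag{9}$$

*All times at finite $N$.* The constants above do not depend on the limit network. For fixed word lengths, Eqs. (8) and (9) therefore hold on $\mathcal G_N$ for large $N$ after doubling $C$. Otherwise, a sequence of violations would give a violation in a limit network.

Fix $k\ge k_0$ with $Ck^{-3}\le\eta$. By induction using Eq. (9), the trajectory from rest satisfies

$$|x_{jk}-Y(u_{jk-k+1},\dots,u_{jk})|\le\eta\qquad\text{for all }j\ge1.$$

Now fix $n\ge k$. For any $t\ge2n$, apply Eq. (9) from the multiple of $k$ lying in $(t-n-k,\,t-n]$, and then apply Eq. (8). This gives

$$|x_t-Y(u_{t-n+1},\dots,u_t)|\le Cn^{-3}\qquad\text{for all }t\ge2n. \tag{10}$$

On words of length $n$, the map $Y$ is Lipschitz with a constant independent of $N$, and its domain is a bounded subset of $\mathbb R^{mn}$. Taking $n$ large, the vectors $\phi(x_t)$ with $t\ge2n$ are covered by $K$ balls of radius $\sqrt\varepsilon/2$, with $K$ independent of $N$. The span of the centers leaves mean squared error at most $\varepsilon/4+2n/\tau$. ∎

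***Discussion.***—We have shown that the mean-field threshold for suppression of chaos also separates extensive from bounded dimension in the infinite-time activity of a finite network. Below the threshold, the result covers every controller acting through the random input weights, including trained output feedback [9]. Even with full knowledge of $J$, such a controller cannot confine the activity to $o(N)$ dimensions in the presence of exponentially weak noise. Above the threshold, Eq. (10) shows that the state is approximately a function of the recent input at all later times.

Our proofs use discrete time and Gaussian weights, so the continuous-time model analyzed in [2] is not covered. We also do not treat inputs whose amplitude repeatedly crosses $s_c$, or arbitrary initial states above the threshold. Theorem 1 concerns growth over finite windows and makes no claim about infinite-time Lyapunov exponents. Finally, recovering the participation-ratio formula of [2] in this order of limits would require control of overlaps at the scale $N^{-1/2}$, which our arguments do not provide.

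***Appendix A: Products of Jacobians.***—We use two standard facts about a standard Gaussian vector [17]. An $L$-Lipschitz function deviates from its mean by more than $r$ with probability at most $2e^{-r^2/2L^2}$. The distance from a set of probability at least $1/2$ exceeds $r$ with probability at most $e^{-r^2/2}$.

**Lemma 3.** *Fix $k\ge1$ and $\theta,\rho_->0$. W.h.p., the following holds for all diagonal $D_1,\dots,D_k$ with entries in $[0,1]$ and $\rho_j:=g(N^{-1}\operatorname{Tr}D_j^2)^{1/2}\ge\rho_-$. The matrix $M=(JD_k/\rho_k)\cdots(JD_1/\rho_1)$ satisfies*

$$N^{-1}\sum_i\big[(MM^{\sf T})_{ii}-1\big]^2\le\theta, \tag{A1}$$

$$N^{-1}\log\det(I+k^8M^{\sf T}M)\le Ck^{-3/4}, \tag{A2}$$

*where $C$ is absolute.*

*Proof.* Consider $N^{-1}\operatorname{Tr}[D(MM^{\sf T})^j]$ for fixed $j$ and diagonal $D$ with $\|D\|\le1$. On the convex set $\|J\|\le3g$, this is $O(1/N)$-Lipschitz in the standardized entries of $J$. A Lipschitz extension thus has fixed-size deviations with probability at most $e^{-cN^2}$, and its mean differs from that of the trace by $o(1)$. A net of the diagonal matrices has only $e^{O(N)}$ points. So, w.h.p., these traces are uniformly close to their means.

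In the Wick expansion of a mean, only noncrossing pairings of factors $J$ with factors $J^{\sf T}$ contribute, up to a uniform $O(1/N)$ error [18]. Each such pair encloses equally many factors of the two types. It therefore joins factors occupying the same position in $M$. Hence the mean changes by $O(1/N)$ if the $k$ occurrences of $J$ in $M$ are replaced by independent copies. Call the resulting product $\tilde M$.

We have $\mathbb E\,\tilde M\tilde M^{\sf T}=I$. Taking $j=1$ and $D_{ii}=\operatorname{sign}[(MM^{\sf T})_{ii}-1]$ gives Eq. (A1), since the diagonal entries are bounded.

By polynomial approximation and Jensen's inequality, Eq. (A2) reduces to bounding $\mathbb E\det(I+k^8\tilde M^{\sf T}\tilde M)$. We use the volume calculation for independent Gaussian products [19]. Let $\mathsf e_j$ be the $j$th elementary symmetric function of the eigenvalues. The Cauchy–Binet formula and Maclaurin's inequality give

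$$\mathbb E\,\mathsf e_j(\tilde M^{\sf T}\tilde M)=\binom Nj\prod_{t=1}^k\frac{j!\,g^{2j}\,\mathsf e_j(D_t^2)}{N^j\rho_t^{2j}}\le\binom Nj e^{-kj(j-1)/2N}.$$

Multiply by $k^{8j}$ and sum over $j$. Up to $o(1)$, $N^{-1}$ times the logarithm of the sum is at most

$$\max_{0\le y\le1}\Big[y\log\frac{ek^8}y-\frac{ky^2}2\Big]\le\frac{(1+9\log k)^2}{2k}+\frac1k.$$

This is at most $Ck^{-3/4}$. ∎

***Appendix B: Proof of Lemma 1.***—The argument is a smoothed form of Kac–Rice counting, as used for equilibria in [13]. Perturbed trajectories with atypical innovations have exponentially small total weight. We show that a single nonexpanding trajectory has a neighborhood of larger weight, so some of its neighbors must have nearly typical innovations.

We first work at finite $N$. Fix finite lengths $n,n'$ for $x,x'$, and assume only $P_t\le2$. Fix rational parameters $\ell\ge1$ and $\sigma,\eta,\theta,\alpha>0$. The constants $C$ below do not depend on these parameters or on $n,n'$.

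*Upper bound on the weight.* Hats denote values rounded to finite grids. The grids are independent of $N$ and may be as fine as needed. For rounded inputs and variances, and scales $\sigma_1,\dots,\sigma_n$ from a finite set, run the rounded trajectory $x'$ from rest together with

$$y_{t+1}=J\phi_{\hat v_t}(y_t)+W\hat u_{t+1}+\sigma_{t+1}\xi_{t+1}. \tag{B1}$$

Let $Z$ be the $N\times(n+n')$ matrix of innovations. For fixed $y_0,\xi_1,\dots,\xi_n$ and $W$, it is standard Gaussian.

Call $Z$ *typical* if the empirical distribution of the rows of $(W,Z)$ is within quadratic Wasserstein distance $\theta$ of the standard Gaussian. W.h.p. over $W$, typical matrices have probability at least $1/2$. Call $Z$ *bad* if its Frobenius distance from the typical matrices exceeds $\alpha\sqrt N$. This has probability at most $e^{-\alpha^2N/2}$.

Let $\varphi_\sigma$ be the density of $\mathcal N(0,\sigma^2I_N)$, and define

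$$\mathcal I=\sum\int\mathbf 1_{Z\text{ bad}}\ \varphi_\sigma(y_0-gZ\hat c-W\hat u)\prod_{t=1}^n\varphi_1(\xi_t)\,dy_0\,d\xi.$$

The sum runs over all the finite choices above and over grid points $\hat c\in\mathbb R^{n+n'}$, $\hat u\in\mathbb R^m$ with $\|\hat c\|\le1$ and $\|\hat u\|\le B$.

The law of $Z$ does not depend on $(y_0,\xi)$. After averaging over $J$, we may therefore integrate over $y_0$ at fixed $Z$, and each term has mean at most $e^{-\alpha^2N/2}$. By Markov's inequality, w.h.p.

$$\mathcal I\le e^{-\alpha^2N/4}. \tag{B2}$$

We include these events and those of Lemma 3 in the construction of $\mathcal G_N$. From here on, $J$, $W$, and the trajectories are fixed.

*A decaying perturbation.* Since $P_t$ need not decay, we must damp perturbations ourselves. Lemma 3 makes this inexpensive. Let $D_t=\operatorname{diag}\phi'_{v_t}(x_t)$ and

$$M_{r,t}=(JD_{t-1}/\rho_{t-1})\cdots(JD_r/\rho_r),\qquad M_{r,r}=I.$$

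Define

$$\Gamma_r=\Big(I+\sum_k k^8M_{r,r+k}^{\sf T}M_{r,r+k}\Big)^{-1},$$

where $k$ runs over powers of two with $\ell(r+1)^{3/2}\le k\le n-r$. The function $\log\det(I+\cdot)$ is subadditive on positive semidefinite matrices. Equation (A2) therefore gives

$$N^{-1}\sum_r\log\det\Gamma_r^{-1}\le C\ell^{-3/4}\sum_r(r+1)^{-9/8}\le C\ell^{-3/4}. \tag{B3}$$

Set $\sigma_0=\sigma$. For $t\ge1$, let $\sigma_t$ be $\sigma P_t(t+1)^{-7}$ rounded up to a power of two. Only finitely many values occur, since $\rho_-^t\le P_t\le2$. Draw independent $\zeta_t\sim\mathcal N(0,\Gamma_t)$ and put

$$\delta_0=\sigma\zeta_0,\qquad\delta_{t+1}=JD_t\delta_t+\sigma_{t+1}\zeta_{t+1},\qquad y_t=x_t+\delta_t.$$

Then

$$\operatorname{Cov}\delta_t\preceq4\sigma^2P_t^2\sum_{r\le t}(r+1)^{-14}M_{r,t}\Gamma_rM_{r,t}^{\sf T}.$$

We bound each term in one of two ways.

- If $t-r<2\ell(r+1)^{3/2}$, then $(r+1)^{-12}\le(3\ell)^8(t+1)^{-8}$, and we use $\Gamma_r\preceq I$.
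- Otherwise, the definition of $\Gamma_r$ includes some $k$ with $(t+1)/3\le k\le t-r$. Hence $M_{r,t}\Gamma_rM_{r,t}^{\sf T}\preceq k^{-8}M_{r+k,t}M_{r+k,t}^{\sf T}$.

By Eq. (A1), the root mean square of the diagonal of $\operatorname{Cov}\delta_t$ is thus at most $V_t:=C\ell^8\sigma^2P_t^2(t+1)^{-8}$. Since $\delta_t$ is Gaussian,

$$\mathbb E\langle\delta_t^2\rangle\le V_t,\qquad\mathbb E\langle\delta_t^4\rangle\le3V_t^2. \tag{B4}$$

*Lower bound on the weight.* The sequence $y$ obeys Eq. (B1) with $\xi_t=\zeta_t+\chi_t$, where, up to arbitrarily small rounding errors,

$$\chi_{t+1}=-\sigma_{t+1}^{-1}J\big[\phi_{v_t}(y_t)-\phi_{v_t}(x_t)-D_t\delta_t\big].$$

Taylor's theorem, Eq. (B4), and $\rho_t\ge\rho_-$ give

$$\mathbb E|\chi_{t+1}|^2\le C\ell^{16}\sigma^2(t+1)^{-2}.$$

Each $\chi_t$ depends only on $\zeta_0,\dots,\zeta_{t-1}$. Thus $\sum_{t\ge1}\langle\zeta_t\chi_t\rangle$ has mean zero and variance $O(1/N)$. Equation (B4) also gives $\mathbb E\sum_t(t+1)^6|\delta_t|^2\le C\ell^8\sigma^2$. By Markov's inequality, for large $N$ the following all hold with probability at least $1/2$:

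$$\begin{gathered}|\zeta_0|\le2,\qquad|\delta_t|\le C\ell^4\sigma(t+1)^{-3}\ \text{ for all }t\le n,\\ \sum_{t\ge1}\big(\langle\zeta_t\chi_t\rangle+|\chi_t|^2/2\big)\le C\ell^{16}\sigma^2.\end{gathered} \tag{B5}$$

We will choose $C\ell^4\sigma\le\beta$ and $3gt_*^{-3}\le\eta$.

Suppose $x_0$ is within $2\eta$ of a convex combination of the states $x_t'$ and the states $x_t$ with $t>t_*$. On the event (B5), each of these states is within $\eta$, plus rounding error, of $J$ applied to a query (or to zero) plus $W$ applied to an input. Every query has norm at most one. Hence some grid point $(\hat c,\hat u)$ makes

$$\chi_0:=\sigma^{-1}(x_0-gZ\hat c-W\hat u)$$

satisfy $|\chi_0|\le4\eta/\sigma$. Apart from the indicator, the corresponding integrand in $\mathcal I$ is

$$\sigma^{-N}\prod_{t=0}^n\varphi_1(\zeta_t+\chi_t).$$

The map $\zeta\mapsto(y_0,\xi)$ is triangular with Jacobian $\sigma^N$. Since $\Gamma_t\preceq I$, the density of $(y_0,\xi)$ is at most

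$$\sigma^{-N}\prod_{t=0}^n(\det\Gamma_t)^{-1/2}\varphi_1(\zeta_t).$$

By Eqs. (B3) and (B5), the ratio of the integrand to the density is at least $e^{-N\mathcal K}$, where

$$\mathcal K=C\big(\ell^{-3/4}+\ell^{16}\sigma^2+\eta/\sigma+\eta^2/\sigma^2\big).$$

Choose $\alpha$ with $8\mathcal K\le\alpha^2\le9\mathcal K$. If $Z$ were bad throughout the event (B5), then $\mathcal I\ge e^{-N\mathcal K}/2$, contradicting Eq. (B2). So some realization satisfies Eq. (B5) and has $\|Z-\tilde Z\|_F\le\alpha\sqrt N$ for a typical $\tilde Z$. The number $\alpha$ does not depend on $n$, $n'$, or $\theta$.

*Passage to the limit.* Represent $x_0\in\mathcal H$ by vectors of norm at most $R$, and run the finite networks with the given inputs and variances. For each $j$, the assumptions above hold for the first $j$ steps on a set belonging to the ultrafilter, once $j$ includes the times in the convex combination. Apply the construction to these steps with $\theta=1/j$ and rounding errors below $1/j$, and let $j\to\infty$ slowly along the ultrafilter.

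A linear combination of queries with orthonormal coordinates $c$ has image $gZc$ under $J$. Define its image under $A$ to be $g\tilde Zc$. In the limit, $A$ is Gaussian and extends continuously to $H$. For orthonormal $a_1,\dots,a_k$ in the span of the queries, $\sum_i|(J-A)a_i|^2\le g^2\alpha^2$. Thus $E=J-A$ has $\|E\|_{\rm HS}\le g\alpha$.

For the first assertion of Lemma 1, take $\eta\ge R$ and use the state $x_0'=0$. For the second, choose $\ell$ large, then $\sigma$ small, and then $\eta$ small, so that $g\alpha\le\beta$. ∎

***Appendix C: Proof of Lemma 2.***—We first show that, for every $\theta>0$,

$$\mathbb P(f'\le\theta f,\ |z|\le3)\le(C\theta)^{N/4}. \tag{C1}$$

We may assume $\theta\le1$. If $|z|\le3$, at least $N/2$ indices have both $|y_i|\le2R$ and $|z_i|\le6$. Fix a set of $\lceil N/2\rceil$ such indices, at a cost of $2^N$ in a union bound.

On this event, the variables $[\phi(x_i)-\phi(y_i)]/f$ for the chosen indices lie in $[-6g,6g]$ and have joint density at most $C^N$. The inequality $f'\le\theta f$ places their vector within Euclidean distance $\theta\sqrt N$ of a fixed affine space of dimension at most $N/4$. A Euclidean ball of radius $\sqrt N$ in any dimension up to $N$ has volume at most $C^N$. The allowed region therefore has volume at most $C^N\theta^{N/4}$, proving Eq. (C1).

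Next we show that $\mathbb P(X>0)\le e^{-cN}$. For $f>f_*$, this follows from Eq. (C1) and $\rho\le g$ by taking $b$ large. For $f\le f_*$, write

$$\frac{\phi(x)}{gf}=\frac{\phi(y)}{gf}+\phi'(y)z+\mathcal R(z).$$

Both $|\mathcal R(z)|$ and the distance of the sum of the first two terms from $U$ are $N^{-1/2}$-Lipschitz functions of $z$ in the Euclidean metric. The former has mean at most $gf$. The latter has second moment at least $|\phi'(y)|^2-\delta$. For any $\theta>0$, Gaussian concentration gives

$$f'/(gf)\ge|\phi'(y)|-\sqrt\delta-gf_*-\theta$$

except with exponentially small probability.

On $|z|\le3$ we have $|\phi'(x)|\le|\phi'(y)|+3gf_*$, and $|\phi'(y)|\ge\rho_-/g$. For small $\delta,f_*,\theta$, it follows that $f'\ge e^{-\gamma/4}\rho f$, so $X=0$.

Finally, Eq. (C1) gives $\mathbb P(X>r)\le e^{-Nr/8}$ for all $r$ above a constant $r_0$. Together with $\mathbb P(X>0)\le e^{-cN}$, this yields $\mathbb E\,e^{aNX}\le2$ for $a<\min(c/r_0,1/16)$ and large $N$. ∎

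***Appendix D: Separation by scalar noise.***—Fix $L$ disjoint closed intervals of positive length in $(0,1]$. W.h.p., each contains a fixed positive fraction of the entries of $w$. For every $h$ with $|h|\le R$, we can therefore select one unit from each interval with $|h_i|\le C_L$.

For a unit vector $c\in\mathbb R^L$, consider the sum over the selected units

$$\Psi(\omega)=\sum_i c_i\phi(h_i+w_i\omega).$$

This analytic function is not identically zero. Among the terms with $c_i\ne0$, the one with the largest $w_i$ has a pole closer to the real axis than any pole of the others.

The parameters range over a compact set. Hence there are $k$ and $c_L>0$ such that $\max_{j\le k}|\Psi^{(j)}(\omega)|\ge c_L$ for all parameters and all $\omega\in[-1,1]$.

The standard sublevel estimate [20] states that, if $|\Psi^{(j)}|\ge1$ on an interval and $j\ge1$, then the part of that interval where $|\Psi|\le\theta$ has length at most $C_j\theta^{1/j}$. Split $[-1,1]$ into boundedly many intervals, on each of which one derivative is bounded away from zero. For $\omega$ uniform on $[-\nu,\nu]$, we obtain

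$$\mathbb P(|\Psi(\omega)|\le\theta)\le C_L\theta^{1/k}/\nu.$$

Given $\omega^1,\dots,\omega^{j-1}$, choose $c$ orthogonal to the restrictions of $\phi(x_0^1),\dots,\phi(x_0^{j-1})$ to the selected units. Then $\sqrt Nf_0^j\ge|\Psi(\omega^j)|$. Thus all $f_0^j$ are at least $e^{-n/L}$, except with probability at most

$$C_L\,\nu^{-1}\big(\sqrt N\,e^{-n/L}\big)^{1/k}.$$

Since $n$ is proportional to $N$, this tends to zero when $\nu\ge e^{-cN}$ with $c$ small. The Gram determinant $\prod_j(f_0^j)^2$ is then at least $e^{-2n}$. ∎

---

[1] H. Sompolinsky, A. Crisanti, and H.-J. Sommers, Phys. Rev. Lett. **61**, 259 (1988).

[2] D. G. Clark, L. F. Abbott, and A. Litwin-Kumar, *Dimension of activity in random neural networks*, Phys. Rev. Lett. **131**, 118401 (2023), arXiv:2207.12373.

[3] X. Shen and Y. Hu, arXiv:2508.05288.

[4] D. G. Clark, arXiv:2604.23489.

[5] L. Molgedey, J. Schuchhardt, and H. G. Schuster, Phys. Rev. Lett. **69**, 3717 (1992).

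[6] K. Rajan, L. F. Abbott, and H. Sompolinsky, Phys. Rev. E **82**, 011903 (2010).

[7] M. Massar and S. Massar, Phys. Rev. E **87**, 042809 (2013).

[8] G. Wainrib and M. N. Galtier, arXiv:1402.1619.

[9] D. Sussillo and L. F. Abbott, Neuron **63**, 544 (2009).

[10] L. F. Abbott, K. Rajan, and H. Sompolinsky, arXiv:0912.3832.

[11] Z. Zhao, M. J. Pasek, and I. M. Nemenman, arXiv:2605.26551.

[12] O. Moynot and M. Samuelides, Probab. Theory Relat. Fields **123**, 41 (2002).

[13] G. Wainrib and J. Touboul, Phys. Rev. Lett. **110**, 118101 (2013).

[14] E. Bolthausen, Commun. Math. Phys. **325**, 333 (2014); M. Bayati and A. Montanari, IEEE Trans. Inf. Theory **57**, 764 (2011).

[15] S. Heinrich, J. Reine Angew. Math. **313**, 72 (1980).

[16] Y. Peres, Israel J. Math. **63**, 207 (1988).

[17] M. Ledoux, *The Concentration of Measure Phenomenon* (American Mathematical Society, 2001).

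[18] J. A. Mingo and R. Speicher, *Free Probability and Random Matrices* (Springer, 2017); for real matrices, C. E. I. Redelmeier, Int. Math. Res. Not. **2014**, 3353 (2014).

[19] C. M. Newman, Commun. Math. Phys. **103**, 121 (1986).

[20] A. Carbery, M. Christ, and J. Wright, J. Amer. Math. Soc. **12**, 981 (1999).
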